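\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of the classification of weak phase retrieval]
{A short proof of the classification of weak phase retrievable frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{42C15}
\keywords{Real Hilbert space frames, Phase retrieval, Weak phase retrieval,
Projections.}

\begin{abstract}
We give a short proof of the classification of weak phase retrievable frames
due to Akrami, Casazza, Rahimi, Hasankhani Fard and Daraby, in the corrected
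and more general form found by Casazza and Akrami. The proof uses one identity
and the connectedness of an interval. It has no cases and no lemmas, and it
applies to projections of any rank. We also (1) show that the correction is
unavoidable; (2) prove in a few lines that a family doing weak phase retrieval
spans the space; (3) shorten the classification of the pairs of vectors doing
weak phase retrieval in $\RR^2$.
\end{abstract}

\maketitle

\section{Introduction}

Frames go back to Duffin and Schaeffer \cite{DS}. Balan, Casazza and Edidin
\cite{BCE} asked when the absolute values of the frame coefficients determine a
vector up to sign, which is the problem of phase retrieval. Weak phase
retrieval, introduced in \cite{BCNT} and studied in \cite{BCGJT}, asks for
less. Two vectors with the same measurements need only have matching signs, up
to a global sign, on the coordinates where neither vanishes.

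The central theorem of Akrami, Casazza, Rahimi, Hasankhani Fard and Daraby
\cite[Theorem 14]{ACRHD} says that this condition on signs also restricts
sizes: the ratios of corresponding coordinates can take only two values, $a$
and $1/a$. It is stated there for full spark families of $2n-2$ vectors in
$\RR^n$. As printed it is false, because it overlooks disjointly supported
pairs (see Example \ref{E:sharp}). Casazza and Akrami \cite[Theorem 8]{CA}
corrected the statement and extended it to every finite family of non-zero
vectors. We prove this stronger theorem, and with it the conclusion of
\cite{ACRHD} for every pair that is not disjointly supported.

The simplest earlier proof we know is the one in \cite{CA}. It separates three
cases according to the values of $\|x+y\|$ and $\|x-y\|$. In the main case it
partitions the frame by the signs of the coefficients, normalizes $x+y$ and
$x-y$, applies a theorem on disjoint supports \cite[Theorem 13]{ACRHD}, and
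solves two linear equations to find $a$ and $1/a$. The theorem on disjoint
supports rests in turn on a lemma about orthogonal vectors
\cite[Lemma 3.4]{BCGJT}.

None of these steps is needed. If $x$ and $y$ have the same measurements, then
so do $x-ty$ and $y-tx$. These two vectors are equal at $t=-1$ and opposite at
$t=1$. So at some $t=a$ they weakly have both the same and opposite signs, and
this is the theorem. Since the family is never partitioned, the argument works
equally well for projections.

The path of pairs is not new. Up to a change of scale and parameter, Alharbi,
Alshabhi, Freeman and Ghoreishi \cite[proof of Theorem 2.1]{AAFG} use it, with
the intermediate value theorem, to reduce the stability of phase retrieval to
orthogonal pairs. Related reductions appear in \cite[Section 3.2]{FOPT} and,
for operator measurements, in \cite{NPSY}. Our contribution is the observation
that following signs along this path gives the classification directly.

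Section 2 fixes the notation. Section 3 proves the classification and shows
that it is sharp. Sections 4 and 5 give short proofs of two other principal
results of \cite{ACRHD}, the spanning theorem and the classification in
$\RR^2$. Section 6 recalls an open problem.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. The canonical basis of $\RR^n$ is
$\{e_k\}_{k=1}^n$, and $x(k)$ is the $k$th coordinate of $x$. The support of
$x$ is $\{k:x(k)\ne0\}$. All projections are orthogonal, and the index set $I$
is arbitrary.

\begin{definition}[\cite{BCNT}]
Vectors $x,y\in\RR^n$ \textbf{weakly have the same phase} if
$x(k)y(k)\ge0$ for all $k\in[n]$, or $x(k)y(k)\le0$ for all $k\in[n]$.
\end{definition}

This restates the usual requirement that, for some $\theta=\pm1$, we have
$\operatorname{sgn}x(k)=\theta\operatorname{sgn}y(k)$ whenever
$x(k)\ne0\ne y(k)$.

\begin{definition}[\cite{BCNT,ACRHD}]
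Given projections $\{P_i\}_{i\in I}$ on $\RR^n$, write $x\sim y$ if
\[
\|P_ix\|=\|P_iy\|\quad\text{for all }i\in I.
\]
Given vectors $\{x_i\}_{i\in I}$ in $\RR^n$, write $x\sim y$ if
\[
|\langle x,x_i\rangle|=|\langle y,x_i\rangle|\quad\text{for all }i\in I.
\]
The family does \textbf{weak phase retrieval} if $x\sim y$ implies that $x,y$
weakly have the same phase. It does \textbf{phase retrieval} if $x\sim y$
implies $x=\pm y$.
\end{definition}

Replacing each $x_i$ by the projection onto $\operatorname{span}\{x_i\}$ does
not change the relation $\sim$. So we treat vectors as a special case of
projections.

\section{Classifying Weak Phase Retrieval by Vectors and Projections}

We now state and prove the main theorem.

\begin{theorem}\label{T:main}
For any family of vectors or projections in $\RR^n$, the following are
equivalent:
\begin{enumerate}
\item The family does weak phase retrieval.
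\item Whenever $x\sim y$, there is an $a\in[-1,1]$ such that for every
$k\in[n]$,
\begin{equation}\label{E:ratio}
x(k)=a\,y(k)\quad\text{or}\quad y(k)=a\,x(k).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
$(1)\Rightarrow(2)$: Let $x\sim y$, and put $u_t=x-ty$ and $v_t=y-tx$. When we
expand the squares the cross terms cancel, so for every $i$,
\begin{equation}\label{E:identity}
\|P_iu_t\|^2-\|P_iv_t\|^2=(1-t^2)\bigl(\|P_ix\|^2-\|P_iy\|^2\bigr)=0.
\end{equation}
Thus $u_t\sim v_t$, and by (1) the interval $[-1,1]$ is covered by the two
closed sets
\[
A=\{t: u_t(k)v_t(k)\ge0\text{ for all }k\},\qquad
B=\{t: u_t(k)v_t(k)\le0\text{ for all }k\}.
\]
We have $-1\in A$ since $u_{-1}=v_{-1}$, and $1\in B$ since $u_1=-v_1$. As
$[-1,1]$ is connected, it contains a point $a\in A\cap B$. Then
$u_a(k)v_a(k)=0$ for every $k$, which is \eqref{E:ratio}.

$(2)\Rightarrow(1)$: By \eqref{E:ratio}, every product $x(k)y(k)$ is $a$ times
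a square.
\end{proof}

The earlier formulations are rewordings of \eqref{E:ratio}. If $a=0$, it says
that $x$ and $y$ are disjointly supported. If $a\ne0$, it says that
\begin{equation}\label{E:old}
x=a\,y_J+\frac1a\,y_{J^c}\quad\text{for some }J\subset[n],
\qquad\text{where }y_J=\sum_{k\in J}y(k)e_k.
\end{equation}
This is the conclusion of \cite[Theorem 14]{ACRHD}. The corrected statement
\cite[Theorem 8]{CA} partitions $[n]$ into five sets. Three of them list the
coordinates where only $y$, only $x$, or both vanish, and the other two are the
alternatives in the following corollary.

\begin{corollary}\label{C:CA}
A family does weak phase retrieval if and only if, whenever $x\sim y$, there is
a $c\ne0$ such that $x(k)=c\,y(k)$ or $x(k)=\frac1c\,y(k)$ for every $k$ with
$x(k)y(k)\ne0$.
\end{corollary}

\begin{proof}
Given weak phase retrieval, take $a$ from Theorem \ref{T:main}. If $a\ne0$, let
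$c=a$. If $a=0$, there is no such $k$ and $c=1$ will do. Conversely, the
condition gives every non-zero product $x(k)y(k)$ the sign of $c$.
\end{proof}

No value of $a$ can be left out of Theorem \ref{T:main}.

\begin{example}\label{E:sharp}
The vectors $(1,1),(1,-1)$ do weak phase retrieval in $\RR^2$ (see
\cite{BCGJT}, or Theorem \ref{T:plane} below). For $s\in[-1,1]$, the vectors
$x=(1,s)$ and $y=(s,1)$ satisfy $x\sim y$. In the first coordinate
\eqref{E:ratio} reads $1=as$ or $s=a$, and for $a\in[-1,1]$ either equation
forces $a=s$. When $s=0$ we have $x=e_1$ and $y=e_2$, and \eqref{E:old} fails
for every $a\ne0$. Since this frame is full spark and has $2n-2$ vectors, it is
a counterexample to the printed form of \cite[Theorem 14]{ACRHD}.
\end{example}

In fact the value $a=0$ is exactly what separates weak phase retrieval from
phase retrieval. For vectors this is closely related to the equivalence of
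phase retrieval and phaseless reconstruction in \cite{BCNT}.

\begin{proposition}
A family does phase retrieval if and only if every pair $x\sim y$ satisfies
\eqref{E:ratio} with some $a\ne0$.
\end{proposition}

\begin{proof}
If $x=\pm y$, take $a=\pm1$. Conversely, the condition implies that any two
vectors related by $\sim$ have the same support. Let $x\sim y$ and choose $a$
as in \eqref{E:ratio}. Then $u_a$ and $v_a$ have disjoint supports, while
$u_a\sim v_a$ by \eqref{E:identity}. So both are zero, that is, $x=ay$ and
$y=ax$. Hence $a=\pm1$ or $x=y=0$.
\end{proof}

\begin{remark}
The proof does not need the value of $a$, but it is easily recovered. Either
alternative in \eqref{E:ratio} gives
$(1-a)|x(k)+y(k)|=(1+a)|x(k)-y(k)|$. Squaring and summing over $k$ yields
$(1-a)\|x+y\|=(1+a)\|x-y\|$. So unless $x=y=0$,
\[
a=\frac{\|x+y\|-\|x-y\|}{\|x+y\|+\|x-y\|},
\]
which is the constant computed in \cite{ACRHD,CA}.
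\end{remark}

\begin{remark}
The sets $A$ and $B$ are closed however many coordinates there are. So Theorem
\ref{T:main} and its proof hold unchanged in real $\ell^2$.
\end{remark}

\section{Weak Phase Retrieval Forces Spanning}

For vectors the next result is \cite[Theorem 5]{ACRHD}. The proof there
perturbs a vector in the span of the family by a vector orthogonal to the span,
and considers cases according to their supports. If we perturb a canonical
basis vector instead, the cases disappear. The assumption $n\ge2$ is necessary,
since in $\RR^1$ even the family $\{0\}$ does weak phase retrieval.

\begin{theorem}\label{T:span}
Let $n\ge2$. If a family of vectors or projections does weak phase retrieval in
$\RR^n$, then the vectors, or the ranges of the projections, span $\RR^n$.
\end{theorem}

\begin{proof}
Otherwise there is a $z$ with $0<\|z\|<1$ and $P_iz=0$ for all $i$. Choose $j$
with $z(j)\ne0$, and any $k\ne j$. Then $x=e_k+z$ and $y=e_k-z$ satisfy
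$x\sim y$, but
\[
x(j)y(j)=-z(j)^2<0<1-z(k)^2=x(k)y(k).\qedhere
\]
\end{proof}

\section{Weak Phase Retrieval by Two Vectors in $\RR^2$}

The following is \cite[Theorem 4]{ACRHD}, where it is proved through three
lemmas. For necessity we use the sum and difference of unit normals, as in
\cite[Corollary 3.5]{BCGJT}. For sufficiency we use the computation given for
$b=1$ in the example after that corollary.

\begin{theorem}\label{T:plane}
Two vectors $x_1,x_2$ do weak phase retrieval in $\RR^2$ if and only if they
are non-zero multiples of $(1,b)$ and $(1,-b)$ for some $b\ne0$.
\end{theorem}

\begin{proof}
Multiplying $x_1,x_2$ by non-zero scalars does not change $\sim$.

$\Rightarrow$: By Theorem \ref{T:span} the vectors are linearly independent,
and we may take $x_1=(p,q)$ and $x_2=(r,s)$ of norm one. Since
$u=(q,-p)\perp x_1$ and $v=(s,-r)\perp x_2$, we have $u+v\sim u-v$. The two
coordinate products of this pair are $q^2-s^2$ and $p^2-r^2$. They add up to
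zero, so by weak phase retrieval both vanish. Thus $|r|=|p|$ and $|s|=|q|$.
Independence now gives $x_2=\pm(p,-q)$ and $pq\ne0$. Take $b=q/p$.

$\Leftarrow$: For $x_1=(1,b)$ and $x_2=(1,-b)$ we have
\[
\langle x,x_1\rangle^2-\langle x,x_2\rangle^2=4b\,x(1)x(2).
\]
So $x\sim y$ implies $x(1)x(2)=y(1)y(2)$. The numbers $x(1)y(1)$ and $x(2)y(2)$
then have product $(x(1)x(2))^2\ge0$, so $x,y$ weakly have the same phase.
\end{proof}

\section{An Open Problem}

Weak phase retrieval in $\RR^n$ requires at least $2n-2$ vectors
\cite[Theorem 3.7]{BCGJT}. Theorem \ref{T:main} describes the pairs that such a
family can fail to distinguish, but it does not construct families. In
particular it does not settle the following question from
\cite[Problem 9.2]{ACRHD}, to which we know no answer.

\begin{problem}
For which $n$ are there $2n-2$ vectors doing weak phase retrieval in $\RR^n$?
\end{problem}

\end{document}
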